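# Regularization without the singular values: a discrepancy principle that attains Pinsker's constant for every compact operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn's modified discrepancy principle decides which data to keep without looking at the singular values of the operator. We ask how much accuracy any method with this property must give up. On Sobolev-type source sets, the loss is asymptotically zero. We construct one denoiser which, followed by unregularized inversion, attains Pinsker's minimax constant in probability for every sequence of singular values, however fast or irregularly it decays. The noise needs only a finite variance. For Gaussian noise, a series test identifies exactly the source sets on which such a method can reach the optimal order, and those on which it can reach the optimal constant. Jahn's own rule has the optimal order for all operators if and only if the source weights satisfy a doubling condition.

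## 1 Introduction

Fix orthonormal bases $(v_j)_{j\in\mathbb N}$ and $(u_j)_{j\in\mathbb N}$ of real Hilbert spaces $\mathcal X$ and $\mathcal Y$. A *spectrum* is a null sequence $\sigma_1\ge\sigma_2\ge\dots>0$. It defines a compact operator by $Kv_j=\sigma_ju_j$. We want to recover $\hat x=\sum_jx_jv_j$ from

$$Y_j=y_j+\delta Z_j,\qquad y_j=(K\hat x,u_j)=\sigma_jx_j.$$

The level $\delta>0$ is known, and the $Z_j$ are i.i.d. with mean zero and variance one.

Jahn [10] truncates the singular value expansion at

$$k_{dp}=\max_{m\in\mathbb N}k_{dp}(m),\qquad k_{dp}(m)=\min\Big\{0\le k\le m:\sum_{j=k+1}^mY_j^2\le\tau^2m\delta^2\Big\},\tag{1.1}$$

where $\tau>1$. He proves convergence in probability for every spectrum, and optimal rates for polynomial and exponential spectra. Yet no singular value occurs in (1.1).

We call a method *blind* if it has the form

$$x^\delta=\sum_j\frac{F_j}{\sigma_j}\,v_j,$$

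with measurable functions $F_j=F_j(Y,\delta)$ that do not depend on the spectrum. If the series diverges, the error is infinite. A blind method has to clean the data before it learns whether they will be differentiated once or run backwards through the heat equation. **Can it nevertheless be as accurate, for every operator, as the best method designed for that operator?**

We measure accuracy on the source sets

$$\mathcal X_{a,\rho}=\Big\{\hat x:\sum_ja_j^2x_j^2\le\rho^2\Big\},\qquad 0<a_1\le a_2\le\dots,\quad a_j\to\infty.$$

In both settings of [10] (Hölder sources with polynomial spectrum, logarithmic sources with exponential spectrum), $a_j$ is a multiple of a power of $j$.

Let $R=R(\sigma,a,\rho,\delta)$ be the smallest worst-case mean squared error on $\mathcal X_{a,\rho}$ of a linear filter $\sum_j\lambda_j\sigma_j^{-1}Y_jv_j$. The filter may depend on $\sigma,a,\rho$ and $\delta$. Theorem 2.2 shows that $R$ is also the right benchmark for nonlinear methods and for bounds in probability. Consider the property

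$$\inf_{\hat x\in\mathcal X_{a,\rho}}\mathbb P\big(\|x^\delta-\hat x\|^2\le LR\big)\to1\qquad\text{as }\delta/\rho\to0.\tag{1.2}$$

A blind method is *universally order optimal* for $a$ if every spectrum satisfies (1.2) with some $L<\infty$. It is *universally sharp* for $a$ if (1.2) holds for every spectrum and every $L>1$.

Our method runs a discrepancy principle inside blocks. A *scheme* consists of a partition of $\mathbb N$ into consecutive intervals $B_i$ of lengths $n_i$, and tolerances $\beta_i\in(0,1/10]$. On a block $B=\{f,\dots,m\}$ with length $n$ and tolerance $\beta$, set

$$\begin{aligned}
\mu&=\Big(1-\frac{n\delta^2}{\sum_{j\in B}Y_j^2}\Big)_+,\\
k&=\min\Big\{f-1\le k\le m:\sum_{j=k+1}^mY_j^2\le\Big(\frac{2}{2-\mu}(m-k)+\beta n\Big)\delta^2\Big\},\\
F_j&=\mu Y_j\,\mathbf 1\{j\le k\}\qquad(j\in B),
\end{aligned}\tag{1.3}$$

with $\mu=0$ if the data vanish on $B$. We prove that (1.3) is universally sharp for all Sobolev weights $a_j=j^s$ at once (Theorem 2.3). For Gaussian noise, it is universally sharp with a suitable scheme whenever any blind method is (Theorem 2.4).

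The closest earlier result is due to Efromovich [4], who constructed one estimator that is sharp over a Sobolev ball for a function and its derivatives. In our language this treats spectra that are integer powers of $1/j$. Blockwise shrinkage goes back to Efromovich and Pinsker [5]. Cavalier and Tsybakov [3] used it for sharp adaptation with polynomial spectra, and [2] uses block thresholding for exponential spectra with exponentially smooth solutions. Golubev's oracle inequality [6] allows arbitrary spectra, but its penalty is computed from them. The same is true of the thresholds in the rate-optimal rule of Li and Werner [14]. These results concern the mean squared error under Gaussian noise.

For (1.1) and a Landweber variant, Jahn [11, 12] gives error bounds for general operators, without sharp constants. Denoising before inversion is also the idea behind the two-step methods of [13]. To our knowledge, neither a method that is sharp for all spectra simultaneously nor a criterion for its existence was known.

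**Remark 1.1.** The factor $\mu$ is the usual Stein factor. Used alone, it fails when the singular values collapse inside a block: signal at the start of the block makes $\mu$ positive, and noise at its end is then amplified without bound. The cut-off prevents this. The constant $2/(2-\mu)$ is the mean of $Y_j^2/\delta^2$ at which the estimates $\mu Y_j$ and $0$ have equal risk. Like (1.1), the method requires the vectors $u_j$ and their order.

## 2 Main Results

For $\theta\in\mathbb R^n$ consider the event that, for all $1\le l\le n$,

$$\Big|\sum_{j=l}^n(Z_j^2-1)\Big|\le\beta^2n\qquad\text{and}\qquad\Big|\sum_{j=l}^n\theta_jZ_j\Big|\le\beta^2\Big(n+\sum_{j=l}^n\theta_j^2\Big).\tag{2.1}$$

Let $p(n,\beta)$ be the supremum over $\theta$ of the probability that this event fails. A scheme is *admissible* if $\beta_i\to0$ and $\sum_ip(n_i,\beta_i)<\infty$. Given $M\in\mathbb N$, write $j^+=j+Mn_i$ for $j\in B_i$.

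We begin with convergence and an oracle inequality that holds for all operators on a single event.

**Theorem 2.1.** *Let $x^\delta$ be given by (1.3) with an admissible scheme.*

*(a) For every spectrum and every $\hat x\in\mathcal X$, $x^\delta\to\hat x$ in probability as $\delta\to0$.*

*(b) For $\varepsilon,\alpha>0$ there are $M=M(\varepsilon)$ and $N_0$ with the following property. For every $y\in\ell^2$ and $\delta>0$, with probability at least $1-\alpha$,*

$$\|x^\delta-\hat x\|^2\le(1+\varepsilon)\sum_j\Big((1-\lambda_{j^+})^2x_j^2+\frac{\delta^2\lambda_j^2}{\sigma_j^2}\Big)\tag{2.2}$$

*holds simultaneously for all spectra with $(x_j)=(y_j/\sigma_j)\in\ell^2$ and all nonincreasing $\lambda\in[0,1]^{\mathbb N}$ with $\sum_j\lambda_j^2\ge N_0$.*

Apart from the shift $j\mapsto j^+$ in the bias, the sum in (2.2) is the mean squared error of the filter $\lambda$.

Next we recall Pinsker's formula [15] for the benchmark. Put $w_j=\sigma_j^{-2}$, let $t>a_1$ solve $\delta^2\sum_jw_ja_j(t-a_j)_+=\rho^2$, and set $\lambda_j^*=(1-a_j/t)_+$. Then

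$$\frac{\rho^2}{t^2}=\delta^2\sum_jw_j\lambda_j^*(1-\lambda_j^*),\qquad R=\delta^2\sum_jw_j\lambda_j^*=\frac{\rho^2}{t^2}+\delta^2\sum_jw_j(\lambda_j^*)^2.\tag{2.3}$$

Indeed, $1-\lambda_j^*\le a_j/t$ shows that the risk of $\lambda^*$ is at most this value. No filter does better at the point $x_j^2=\delta^2w_j\lambda_j^*/(1-\lambda_j^*)$ of $\mathcal X_{a,\rho}$. For a fixed spectrum, $\delta/\rho\to0$ is equivalent to $t\to\infty$.

That $R$ is the asymptotic minimax mean squared error is classical; see [15], and [7] for exponential spectra. We need a version in probability, with no condition on the spectrum.

**Theorem 2.2.** *Let the noise be Gaussian and let $a_{j+1}/a_j\to1$. For every spectrum, the filter $\lambda^*$ satisfies (1.2) for all $L>1$. Conversely, for every $\varepsilon>0$,*

$$\liminf_{\delta/\rho\to0}\ \inf_{\tilde x}\ \sup_{\hat x\in\mathcal X_{a,\rho}}\mathbb P\big(\|\tilde x-\hat x\|^2\ge(1-\varepsilon)R\big)\ge\frac12,$$

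*where $\tilde x$ ranges over all estimators, including those that know $\sigma$, $a$ and $\rho$.*

Our first main result says that a blind method reaches this bound without knowing $a$ or $\rho$.

**Theorem 2.3.** *There is an admissible scheme, depending only on the law of $Z_1$, for which (1.3) is universally sharp for every $a$ such that*

$$a_k/a_j\to1\quad\text{whenever } j\to\infty\text{ and }k/j\to1.\tag{2.4}$$

*For each such $a$, the convergence in (1.2) is uniform over all spectra as $t\to\infty$. If $Z_1$ has a finite moment of some order greater than two, one can take*

$$n_i=\lceil e^{\sqrt i}\rceil,\qquad\beta_i=\frac1{i+9}.\tag{2.5}$$

Condition (2.4) covers all regularly varying weights. In particular, the constant $1$, obtained in [10] for exponential spectra, is available for polynomial spectra and for all others.

The second main result determines where blindness starts to cost accuracy. For $\varepsilon>0$ define

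$$d_j(\varepsilon)=\min\{d\in\mathbb N:a_{j+d}\ge(1+\varepsilon)a_j\},\qquad\Sigma_a(\varepsilon)=\sum_je^{-\varepsilon d_j(\varepsilon)}.$$

**Theorem 2.4.** *Let the noise be Gaussian, and allow blind methods to depend on $a$.*

*(a) A universally order optimal method for $a$ exists if and only if $\Sigma_a(\varepsilon)<\infty$ for some $\varepsilon>0$.*

*(b) A universally sharp method for $a$ exists if and only if $\Sigma_a(\varepsilon)<\infty$ for all $\varepsilon>0$. In that case (1.3), with a suitable scheme, is such a method.*

**Remark 2.1.** Let $\kappa>0$ and $a_j=\exp(j/\log^\kappa j)$ for large $j$. Then $d_j(\varepsilon)\sim\log(1+\varepsilon)\log^\kappa j$. Blindness therefore costs nothing if $\kappa>1$, a constant factor if $\kappa=1$, and an unbounded factor if $\kappa<1$. In all three cases, Theorem 2.2 shows that the constant $1$ is attainable when $\sigma$, $a$ and $\rho$ are known.

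The rule (1.1) has a smaller range, which can also be described exactly.

**Theorem 2.5.** *For every $\tau>1$ and every noise law with mean zero and variance one, spectral cut-off at $k_{dp}$ is universally order optimal for $a$ if and only if $\sup_ja_{2j}/a_j<\infty$.*

Finally, it is essential to work in probability, as [10] does.

**Proposition 2.1.** *Let the noise be Gaussian. Suppose a blind method converges in probability for every spectrum and every $\hat x$. Then there is a spectrum for which $\limsup_{\delta\to0}\mathbb E\|x^\delta\|^2=\infty$ at $\hat x=0$.*

*Proof.* Convergence for the exact data $u_j$ gives $\delta_j\le1/j$ at which $F_j\ne0$ with positive probability. The data laws under $u_j$ and under $0$ are equivalent. Hence $c_j:=\mathbb EF_j(\delta_jZ,\delta_j)^2>0$. Any spectrum with $\sigma_j^2\le c_j/j$ gives $\mathbb E\|x^{\delta_j}\|^2\ge j$. ∎

## 3 Proofs

Write $e_j=(F_j-y_j)^2$, so that $\|x^\delta-\hat x\|^2=\sum_jw_je_j$. The weights $w_j$ are nondecreasing, and

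$$\sum_{j>m}w_je_j=w_{m+1}\sum_{j>m}e_j+\sum_{l>m+1}(w_l-w_{l-1})\sum_{j\ge l}e_j.$$

Consequently, for any $g_j\ge0$,

$$\sum_{j\ge l}e_j\le\sum_{j\ge l}g_j\ \text{ for all }l>m\quad\Longrightarrow\quad\sum_{j>m}w_je_j\le\sum_{j>m}w_jg_j\ \text{ for all spectra.}\tag{3.1}$$

Each tail consists of one partial block followed by full blocks. The following deterministic statement handles both kinds. On a full block, (1.3) nearly matches the best constant filter. On every terminal segment of a block, it is hardly worse than the estimate zero.

**Proposition 3.1.** *Apply (1.3) with $\delta=1$ to $Y_j=\theta_j+Z_j$, $1\le j\le n$, and put $E_l=\sum_{j=l}^n\theta_j^2$. If (2.1) holds, then*

$$\sum_{j=1}^n(F_j-\theta_j)^2\le(1+23\beta)\frac{nE_1}{n+E_1},\qquad\sum_{j=l}^n(F_j-\theta_j)^2\le(1+16\beta)E_l\quad(1\le l\le n).$$

*Without assuming (2.1), we have $\|F-\theta\|^2\le8n+2\|Z\|^2$.*

*Proof.* Put $\gamma=\beta^2$. For $1\le l\le n+1$ let $\nu_l=n-l+1$ and

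$$S_l=\sum_{j=l}^nY_j^2,\qquad G_l=S_l-\frac{2\nu_l}{2-\mu},\qquad D_l=\sum_{j=l}^n(Y_jZ_j-1).$$

By the definition of $k$, we have $G_{k+1}\le\beta n<G_l$ for $1\le l\le k$. In particular,

$$\|F-Y\|^2\le(1-\mu)^2S_1+S_{k+1}\le4n,$$

which gives the last assertion.

Now assume (2.1). It implies

$$|S_l-\nu_l-E_l|\le3\gamma(n+E_l),\qquad|D_l|\le2\gamma(n+E_l).\tag{3.2}$$

Expanding the square and using $\theta_j=Y_j-Z_j$ gives

$$\sum_{j=l}^n(\mu Y_j-\theta_j)^2=E_l-\mu(2-\mu)G_l+2\mu D_l.\tag{3.3}$$

*Terminal segments.* For $l>k$ the error equals $E_l$. Let $l\le k$. Then $\beta n<S_l-\nu_l\le E_l+3\beta^2(n+E_l)$, so

$$\beta(n+E_l)\le\frac{1+\beta}{1-3\beta}E_l\le2E_l.$$

By (3.2), (3.3) and $G_l>G_{k+1}$,

$$\begin{aligned}\sum_{j=l}^n(F_j-\theta_j)^2&=E_l-\mu(2-\mu)(G_l-G_{k+1})+2\mu(D_l-D_{k+1})\\&\le E_l+8\gamma(n+E_l)\le(1+16\beta)E_l.\end{aligned}$$

*The full block.* Put $r=nE_1/(n+E_1)$. If $E_1\le\beta n$, the case $l=1$ bounds the error by $(1+16\beta)(1+\beta)r\le(1+19\beta)r$.

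Let $E_1>\beta n$. Then $\gamma n\le1.1\beta r$. Also $S_1\ge(1-3\gamma)(n+E_1)>n$, so $1-\mu=n/S_1$. Since $\mu Y-\theta=Z-(1-\mu)Y$,

$$\|\mu Y-\theta\|^2=\mu n+(\|Z\|^2-n)-\frac{2nD_1}{S_1}\le\mu n+6\gamma n.$$

The stopping condition gives $S_{k+1}-\nu_{k+1}\le1.1n$. By (3.2), $n+E_{k+1}\le2.1n/(1-3\gamma)$, and therefore $2|D_{k+1}|\le9\gamma n$. Using (3.3) at $l=k+1$, we obtain

$$\|F-\theta\|^2=\|\mu Y-\theta\|^2+\mu(2-\mu)G_{k+1}-2\mu D_{k+1}\le(1+2\beta)\mu n+15\gamma n.$$

Finally, (3.2) gives $\mu n=n-n^2/S_1\le r+3\gamma n$. The error is thus at most $(1+2\beta)r+19\gamma n\le(1+23\beta)r$. ∎

### 3.1 Proof of Theorem 2.1

We argue in slightly greater generality, for later use. A blind method and a partition $(B_i)$ satisfy *condition $H(A)$*, where $A\ge1$, if there are $c>0$ and a summable sequence $(p_i)$ such that the following holds for all $y$, $\delta$ and $i$. First, $\mathbb E\sum_{j\in B_i}e_j\le cn_i\delta^2$. Second, with probability at least $1-p_i$,

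$$\begin{aligned}\sum_{j\in B_i}e_j&\le A\min_{0\le s\le1}\sum_{j\in B_i}\big((1-s)^2y_j^2+s^2\delta^2\big),\\ \sum_{j\in B_i,\,j\ge l}e_j&\le A\sum_{j\in B_i,\,j\ge l}y_j^2\qquad\text{for all }l\in B_i.\end{aligned}\tag{3.4}$$

Note that $\min_s((1-s)^2E+s^2n)=nE/(n+E)$. Proposition 3.1 with $\theta=y/\delta$ therefore shows that (1.3), with an admissible scheme, satisfies $H(A)$ for every $A>1$. Here we set $p_i=1$ for the finitely many $i$ with $1+23\beta_i>A$. Theorem 2.1 now follows from parts (i) and (ii) below.

**Proposition 3.2.** *Assume $H(A)$ and let $\varepsilon>0$.*

*(i) The method converges in probability for every spectrum and every $\hat x$.*

*(ii) Theorem 2.1(b) holds with the factor $A(1+\varepsilon)$, for an $M$ depending only on $\varepsilon$.*

*(iii) Suppose that, for this $M$ and some $b\ge1$, we have $a_{j^+}\le ba_j$ for all large $j$. Then (1.2) holds for every $L>A(1+\varepsilon)b^2$, uniformly over all spectra as $t\to\infty$.*

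*Proof.* Given $\alpha>0$, choose $i_0$ with $\sum_{i>i_0}p_i\le\alpha/2$, and put $m=\max B_{i_0}$. By Markov's inequality, with probability at least $1-\alpha$, (3.4) holds for all $i>i_0$ and

$$\sum_{j\le m}e_j\le2cm\delta^2/\alpha.\tag{3.5}$$

We work on this event. It is determined by $y$ and $\delta$.

(i) By the second line of (3.4) and by (3.1),

$$\|x^\delta-\hat x\|^2\le2cmw_m\delta^2/\alpha+A\sum_{j>m}x_j^2.$$

Take $i_0$ large, and then let $\delta\to0$.

(ii) Choose $\eta\in(0,1)$ with $(1-\eta)^{-2}+2\eta\le1+\varepsilon$, and an integer $M\ge1+\eta^{-3}$. Put

$$g_j=(1-\lambda_{j^+})^2y_j^2+\delta^2\lambda_j^2,\qquad T=\sum_jw_jg_j.$$

Thus $T$ is the sum in (2.2).

Let $B$ be a block beyond $m$, with first index $f$ and length $n$, and put $s=\lambda_{f+Mn}$. Monotonicity gives $\lambda_{j^+}\le s\le\lambda_j$ for $j\in B$. Hence (3.4) yields $\sum_Be_j\le A\sum_Bg_j$.

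Now let $l\in B$. If $s\le\eta$, the second line of (3.4) gives

$$\sum_{j\in B,\,j\ge l}e_j\le A(1-\eta)^{-2}\sum_{j\in B,\,j\ge l}g_j.$$

If $s>\eta$, then $g_j\ge\eta^2\delta^2$ for $l\le j\le f+Mn$. There are at least $(M-1)n$ such indices, so the first line of (3.4) gives

$$\sum_{j\in B,\,j\ge l}e_j\le An\delta^2\le A\eta\sum_{j\ge l}g_j.$$

Adding the later blocks, we obtain in both cases

$$\sum_{j\ge l}e_j\le A\big((1-\eta)^{-2}+\eta\big)\sum_{j\ge l}g_j\qquad\text{for all }l>m.$$

By (3.1), $\sum_{j>m}w_je_j\le A((1-\eta)^{-2}+\eta)T$.

For the first $m$ coordinates, use $T\ge w_m\delta^2(\sum_j\lambda_j^2-m)$. By (3.5), they contribute at most $\eta T$ once $\sum_j\lambda_j^2\ge N_0:=m+2cm/(\alpha\eta)$.

(iii) Choose $m'$ larger than $j^+$ for each of the finitely many $j$ with $a_{j^+}>ba_j$. Put $\lambda_j=1$ for $j\le m'$ and $\lambda_j=\lambda_j^*$ otherwise. This filter is nonincreasing, and $1-\lambda_{j^+}\le ba_j/t$ for all $j$. For $\hat x\in\mathcal X_{a,\rho}$, (2.3) gives

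$$T\le b^2R+m'w_{m'}\delta^2\le\Big(b^2+\frac{m'}{\sum_{j\ge m'}\lambda_j^*}\Big)R.$$

Both $\sum_{j\ge m'}\lambda_j^*$ and $\sum_j\lambda_j^2$ tend to infinity with $t$, and they depend on the spectrum only through $t$. Apply (ii) with arbitrary $\alpha$. ∎

### 3.2 Proof of Theorem 2.2

Write $\lambda_j=\lambda_j^*$ and $s_j^2=\delta^2w_j$. The data are equivalent to $X_j=x_j+s_jZ_j$. Fix $\eta\in(0,1/2)$ and put

$$I_1=\{j:\lambda_j>\eta\},\qquad I_2=\{j:0<\lambda_j\le\eta\},\qquad\Lambda=\sum_{j\in I_2}\lambda_j(1-\lambda_j).$$

Since $a_{j+1}/a_j\to1$, the number of $j$ with $\eta/2\le\lambda_j\le\eta$ tends to infinity with $t$. Hence $\Lambda\to\infty$. The set $I_1$ precedes $I_2$ and $s_j$ is nondecreasing, so (2.3) implies

$$s_j^2\le\frac{\rho^2}{t^2\Lambda}\le\frac R\Lambda\qquad(j\in I_1).\tag{3.6}$$

*Upper bound.* The squared error of $\lambda^*$ has mean at most $R$. Its variance is

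$$\sum_j\big(2\lambda_j^4s_j^4+4\lambda_j^2s_j^2(1-\lambda_j)^2x_j^2\big)\le4R\max_j\lambda_j^2s_j^2\le4R^2\max(\Lambda^{-1},\eta).$$

Apply Chebyshev's inequality, let $t\to\infty$, and then let $\eta\to0$.

*Lower bound.* Put $c_j^2=(1-\eta)s_j^2\lambda_j/(1-\lambda_j)$. Draw the coordinates of $\hat x$ independently: $x_j\sim N(0,c_j^2)$ on $I_1$, $x_j=\pm c_j$ with equal probabilities on $I_2$, and $x_j=0$ elsewhere. By (2.3) and (3.6), $\sum_ja_j^2x_j^2$ has mean $(1-\eta)\rho^2$ and variance at most $2\rho^4/\Lambda$. Thus

$$\mathbb P(\hat x\notin\mathcal X_{a,\rho})\le2/(\eta^2\Lambda).\tag{3.7}$$

For $j\in I_1$ put $\xi_j=x_j-\mathbb E[x_j\mid X_j]$. This is a centred Gaussian variable independent of the data. Its variance $c_j^2s_j^2/(c_j^2+s_j^2)$ lies between $(1-\eta)s_j^2\lambda_j$ and $s_j^2\lambda_j$.

For $j\in I_2$, the number $c_j^2$ lies between the same two bounds. The laws $N(\pm c_j,s_j^2)$ have total variation distance $\pi_j\le c_j/s_j\le\sqrt\eta$. They can therefore be written as $(1-\pi_j)Q_j+\pi_jQ_j^\pm$ with a common law $Q_j$. Generate $X_j$ with an independent Bernoulli$(\pi_j)$ variable $\zeta_j$, drawing from $Q_j$ when $\zeta_j=0$. Put $\xi_j=(1-\zeta_j)x_j$.

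Let $\xi=\sum_{j\in I_1\cup I_2}\xi_jv_j$. Condition on the data, all $\zeta_j$, and all $\zeta_jx_j$. Then $z=\tilde x-(\hat x-\xi)$ is fixed, while $\xi$ is symmetric. Since $\max_\pm\|z\pm\xi\|\ge\|\xi\|$,

$$\mathbb P(\|\tilde x-\hat x\|^2\ge u)\ge\tfrac12\,\mathbb P(\|\xi\|^2\ge u)\qquad\text{for all }u.\tag{3.8}$$

We have

$$\|\xi\|^2=\Big(\sum_{I_1}\xi_j^2+\sum_{I_2}c_j^2\Big)-\sum_{I_2}\zeta_jc_j^2.$$

The bracket has mean at least $(1-\eta)R$ and, by (3.6), variance at most $2R^2/\Lambda$. The last sum has mean at most $\sqrt\eta R$. By the inequalities of Chebyshev and Markov,

$$\mathbb P\big(\|\xi\|^2\ge(1-2\eta-\eta^{1/4})R\big)\ge1-\eta^{1/4}-2/(\eta^2\Lambda).$$

Combine this with (3.7) and (3.8), let $t\to\infty$, and then let $\eta\to0$. ∎

### 3.3 Proof of Theorem 2.3

It suffices to find an admissible scheme with $n_i/\min B_i\to0$. Then $j^+/j\to1$ for every $M$, so (2.4) gives $a_{j^+}/a_j\to1$. Proposition 3.2(iii) then applies with $A$, $1+\varepsilon$ and $b$ arbitrarily close to one.

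The Hájek–Rényi inequality [8] states that, for independent centred $\xi_k$ and positive nondecreasing $b_k$,

$$\mathbb P\big(|\xi_1+\dots+\xi_k|>b_k\text{ for some }k\big)\le\sum_k\frac{\mathbb E\xi_k^2}{b_k^2}.$$

Apply it to the $\theta_jZ_j$ in reverse order, with $E_l=\sum_{j=l}^n\theta_j^2$. The second condition in (2.1) fails with probability at most

$$\beta^{-4}\sum_{l=1}^n\frac{\theta_l^2}{(n+E_l)^2}\le\beta^{-4}\int_0^\infty\frac{ds}{(n+s)^2}=\frac1{\beta^4n}.\tag{3.9}$$

*More than two moments.* Suppose $\mathbb E|Z_1|^{2r}<\infty$ for some $r\in(1,2]$. The von Bahr–Esseen inequality [1] gives $\mathbb E|\sum_{j\le n}(Z_j^2-1)|^r\le2n\,\mathbb E|Z_1^2-1|^r$. By Doob's inequality, the first condition in (2.1) fails with probability $O(\beta^{-2r}n^{1-r})$. This bound and (3.9) are summable along (2.5). Also $n_{i+1}/n_i\to1$, which implies $n_i/\min B_i\to0$.

*Finite variance.* By the strong law of large numbers,

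$$W_f:=\frac1f\max_{k\le2f}\Big|\sum_{j\le k}(Z_j^2-1)\Big|\to0\quad\text{almost surely.}$$

There is thus a deterministic null sequence $(\varepsilon_f)$ with $W_f\le\varepsilon_f$ eventually, almost surely. To obtain one, choose increasing $N_r$ with $\mathbb P(\sup_{f\ge N_r}W_f>1/r)\le2^{-r}$, and put $\varepsilon_f=1/r$ on $[N_r,N_{r+1})$. We may enlarge the sequence so that $\varepsilon_f\ge f^{-1/4}$ for all $f$.

Define the blocks recursively. The block starting at $f$ has tolerance $\beta=\min(1/10,\varepsilon_f^{1/4})$ and length $n=\lceil\beta f\rceil\le f$. Then $\beta\to0$ and $n/f\to0$.

Almost surely, on all sufficiently late blocks, the sums in the first condition of (2.1) have modulus at most $2fW_f\le2\beta^4f\le\beta^2n$. Failures on different blocks are independent. By the second Borel–Cantelli lemma, their probabilities are summable. The bounds (3.9) are summable as well, because on late blocks

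$$\frac1{\beta^4n}\le\frac n{\beta^6f^2}\le nf^{-13/8}\le4\sum_{j\in B}j^{-13/8}.$$

The scheme is therefore admissible. ∎

### 3.4 Proof of Theorem 2.4

#### 3.4.1 Sufficiency in (b)

For Gaussian noise,

$$p(n,\beta)\le4e^{-\beta^4n/8}.\tag{3.10}$$

For the first condition in (2.1), use $\mathbb Ee^{s(Z_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$, and Doob's inequality with $s=\pm\beta^2/4$. This bounds the failure probability by $2e^{-\beta^4n/8}$. For the second condition, $\exp(s\sum_{j=l}^n\theta_jZ_j-s^2E_l/2)$ is a martingale of mean one as $l$ decreases. Taking $s=\pm2\beta^2$ gives the bound $2e^{-2\beta^4n}$.

Assume $\Sigma_a(\varepsilon)<\infty$ for all $\varepsilon$. Since $d_j(1/r)\ge d_j(r^{-6})$, there are increasing integers $J_r$, $r\ge10$, with

$$\sum_{j\ge J_r}\exp\big(-r^{-6}d_j(1/r)\big)\le2^{-r}.$$

Put $\varepsilon_j=1/r$ on $[J_r,J_{r+1})$ and $\varepsilon_j=1/10$ for $j<J_{10}$. With $d_j=d_j(\varepsilon_j)$, we have $\sum_j\exp(-\varepsilon_j^6d_j)<\infty$. In particular $d_j\to\infty$.

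Give the block starting at $f$ the tolerance $\beta=\varepsilon_f$ and the length $n=\lceil\varepsilon_fd_f\rceil$. By (3.10), $p(n,\beta)\le4\exp(-\varepsilon_f^6d_f)$, so the scheme is admissible.

Moreover $n/d_f\to0$. For fixed $M$, every $j$ in a sufficiently late block thus satisfies $j^+<f+d_f$. This gives $a_{j^+}<(1+\varepsilon_f)a_j$, and Proposition 3.2(iii) yields universal sharpness.

#### 3.4.2 Sufficiency in (a)

Let $\Sigma_a(\varepsilon_0)<\infty$ and $d_j=d_j(\varepsilon_0)$, so that $d_j\to\infty$. Take $M$ from Proposition 3.2 with $\varepsilon=1$. Give the block starting at $f$ the length $n=\lceil d_f/(2M+2)\rceil$. On late blocks $j^+<f+d_f$, and hence $a_{j^+}\le(1+\varepsilon_0)a_j$.

Put $\kappa=1+2\sqrt{(M+1)\varepsilon_0}$. On each block $B=\{f,\dots,m\}$ use the ordinary discrepancy principle: let $k\ge f-1$ be minimal with $\sum_{j=k+1}^mY_j^2\le4\kappa^2n\delta^2$, and set $F_j=Y_j\mathbf 1\{j\le k\}$. Writing $Z_B=(Z_j)_{j\in B}$, we always have

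$$\sum_Be_j\le\delta^2\big(2\kappa\sqrt n+\|Z_B\|\big)^2.$$

This gives the expectation bound in $H(A)$.

By Gaussian concentration,

$$\mathbb P(\|Z_B\|>\kappa\sqrt n)\le e^{-(\kappa-1)^2n/2}\le e^{-\varepsilon_0d_f},$$

which is summable over the blocks. Suppose $\|Z_B\|\le\kappa\sqrt n$. For $f\le l\le k$, the triangle inequality gives $\sum_{j=l}^my_j^2>\kappa^2n\delta^2\ge\delta^2\|Z_B\|^2$. Hence $\sum_{j=l}^me_j\le2\sum_{j=l}^my_j^2$, and this is trivially true for $l>k$. It follows that

$$\sum_Be_j\le9\kappa^2\min\Big(n\delta^2,\sum_By_j^2\Big).$$

Thus $H(18\kappa^2)$ holds, and Proposition 3.2(iii) applies.

#### 3.4.3 Necessity

A blind method can err by keeping pure noise or by discarding signal. The next proposition turns either error into an unfavourable spectrum. It holds for any noise law.

**Proposition 3.3.** *Fix $a$, a blind method and positive numbers $r_n$, and let $\rho=1$. Suppose that for all $n,J\in\mathbb N$ there are a finite set $I\subset\{J+1,J+2,\dots\}$, a number $s\in(0,1]$, and numbers $h_j>0$, $d_j\in\mathbb N$ with*

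$$q_j:=\frac{s^2d_j}{h_j^2}+\max\Big((1-s)^2,\frac{a_j^2}{a_{j+d_j}^2}\Big)<r_n\qquad(j\in I),$$

*such that for every $\delta>0$ at least one of the following holds.*

*(A) For exact data $0$, we have $\mathbb P(F_j\ne0\text{ for some }j\in I)>1/4$.*

*(B) For some $j\in I$ and exact data $h_j\delta u_j$, we have $\mathbb P(F_j=0)\ge1/4$.*

*Then there are one spectrum, levels $\delta_n\to0$ and solutions $\hat x_n\in\mathcal X_{a,1}$ with*

$$\mathbb P\big(\|x^{\delta_n}-\hat x_n\|^2\ge R(\sigma,a,1,\delta_n)/r_n\big)\ge1/4\qquad\text{for all }n.$$

*Proof.* Start with $\sigma_1=1$. At stage $n$, suppose $\sigma_1,\dots,\sigma_J$ are defined, and take $I,s,h_j,d_j$ from the hypothesis. Choose $\delta=\delta_n\le1/n$ so small that

$$h_ja_j\delta\le\sigma_J/2\qquad\text{and}\qquad q_j+ja_j^2\delta^2/\sigma_J^2\le r_n\qquad(j\in I).$$

In case (A), take $\hat x_n=0$. There is $c>0$ with $\mathbb P(\sum_IF_j^2\ge c)\ge1/4$. Extend the spectrum up to $\max I$ by a constant $\sigma'\in(0,\sigma_J/2]$ with $c/\sigma'^2\ge1/(r_na_1^2)$. The zero filter shows $R\le a_1^{-2}$, so the claim holds for this $n$.

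In case (B), put $\sigma_k=\sigma_J$ for $J<k<j$, and $\sigma_k=h_ja_j\delta$ for $j\le k<j+d_j$. Take $\hat x_n=v_j/a_j$. Its exact data are $h_j\delta u_j$, so the squared error is at least $a_j^{-2}$ with probability at least $1/4$. The filter equal to $1$ before $j$, to $s$ on $[j,j+d_j)$ and to $0$ afterwards shows that

$$R\le j\delta^2/\sigma_J^2+q_j/a_j^2\le r_n/a_j^2.$$

None of these bounds depends on singular values chosen later. Each stage at least halves the last singular value, so the construction yields a spectrum. ∎

We verify the hypothesis by the standard mixture argument from signal detection; see [9]. Suppose $\Sigma_a(\varepsilon)=\infty$, and choose

$$d_j=d_j(\varepsilon),\qquad h_j^2=\varepsilon d_j,\qquad s=\frac\varepsilon{1+\varepsilon}.$$

Then $q_j=1/(1+\varepsilon)$. Beyond any $J$ there is a finite set $I$ with $\Gamma:=\sum_{j\in I}e^{-h_j^2}\ge1$.

Let $P_0$ and $P_j$ be the data laws for the exact data $0$ and $h_j\delta u_j$, and put $\bar P=\Gamma^{-1}\sum_Ie^{-h_j^2}P_j$. Under $P_0$, the likelihood ratios $dP_j/dP_0$ are independent, with mean one and variance $e^{h_j^2}-1$. Hence $d\bar P/dP_0$ has variance at most $1/\Gamma\le1$. The total variation distance between $\bar P$ and $P_0$ is therefore at most $1/2$.

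If (B) fails, the event in (A) has probability greater than $3/4$ under every $P_j$, and so under $\bar P$. Its $P_0$-probability then exceeds $1/4$, which is (A).

If $\Sigma_a(\varepsilon)=\infty$ for one $\varepsilon$, apply Proposition 3.3 with $r_n=(1+\varepsilon/2)^{-1}$. No blind method is then universally sharp. If the series diverges for all $\varepsilon$, use $\varepsilon=n$ and $r_n=1/n$ at stage $n$. No blind method is then universally order optimal. ∎

### 3.5 Proof of Theorem 2.5

By the strong law of large numbers, the events

$$\Omega_m=\Big\{\sum_{j\le m'}Z_j^2\le\frac{(\tau+1)^2}4m'\ \text{ for all }m'\ge m\Big\}$$

have probability tending to one as $m\to\infty$.

*Sufficiency.* Let $a_{2j}\le C_aa_j$ for all $j$. Put $N=\#\{j:a_j\le t/2\}$ and $m=\lceil N/2\rceil$, so that $m\to\infty$ with $t$. We have $\lambda_j^*\ge1/2$ for $m\le j\le N$, and $t/2<a_{N+1}\le C_aa_{m+1}$. By (2.3), for every spectrum,

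$$mw_m\delta^2\le2R,\qquad\sum_{j>m}x_j^2\le\frac{\rho^2}{a_{m+1}^2}\le4C_a^2R.\tag{3.11}$$

Given (3.11), the rest follows the argument of [10]. Work on $\Omega_m$. If $k_{dp}\le m$, then $k_{dp}\ge k_{dp}(m)$ gives $\sum_{j\le m}e_j\le4\tau^2m\delta^2$. The squared error is then at most $(8\tau^2+4C_a^2)R$.

Otherwise, consider any $m'$ with $k=k_{dp}(m')>m$. The stopping condition fails at $k-1$, so

$$\frac{\tau-1}2\sqrt{m'}\,\delta<\Big(\sum_{j=k}^{m'}y_j^2\Big)^{1/2}\le\frac{\sigma_k\rho}{a_{m+1}}.$$

This bounds $m'$, so the maximum in (1.1) is attained. At a maximizer, the squared error is at most

$$w_k\delta^2\frac{(\tau+1)^2}4m'+\frac{\rho^2}{a_{m+1}^2}\le4C_a^2\Big(\frac{(\tau+1)^2}{(\tau-1)^2}+1\Big)R.$$

*Necessity.* Suppose $\sup_ja_{2j}/a_j=\infty$. Given $n$ and $J$, choose $m>\max(n,J)$ with $a_{2m}\ge n^na_m$ and $\mathbb P(\Omega_m)\ge1/4$. Put $d=\lceil m/n\rceil\le2m/n$. One of the indices $j=m,m+d,\dots,m+(n-1)d$ satisfies $a_{j+d}\ge na_j$.

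Take $I=\{j\}$, $s=1$, $d_j=d$ and $h_j=(\tau-1)\sqrt j/2$. For the exact data $h_j\delta u_j$, on $\Omega_m$ we have

$$\Big(\sum_{l=j}^{m'}Y_l^2\Big)^{1/2}\le h_j\delta+\frac{\tau+1}2\sqrt{m'}\,\delta\le\tau\sqrt{m'}\,\delta\qquad\text{for all }m'\ge j.$$

Thus $k_{dp}<j$, and alternative (B) holds. Moreover,

$$q_j\le\frac8{(\tau-1)^2n}+\frac1{n^2}.$$

Proposition 3.3 therefore applies with a null sequence $(r_n)$. It gives a spectrum for which (1.2) fails for every $L$. ∎
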